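# Diversifying Search Results with Imperfect Documents: One Ordering for Every Cutoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the intent-aware model of Agrawal, Gollapudi, Halverson and Ieong, a greedy algorithm orders documents so that, for every $k$, the top $k$ results are within a factor $1-1/e$ of optimal. We improve this guarantee when no document satisfies any intent with probability above a constant $v<1$. For $v\ge0.68$, we give a randomized polynomial-time algorithm that outputs one ordering with expected ratio at least $(1-e^{-v})/v-\varepsilon$ at every cutoff $k$. The greedy algorithm does not attain this ratio. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is the best possible even when $k$ is known. For smaller $v$ we obtain $0.725$. We also show that, for every fixed rational $v\in(0,1]$, the approximation threshold for the expected rank of the first useful result is exactly $4/(1+\sqrt{1-v})^2$.

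**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems; H.3.3 Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Result diversification, incremental maximization, approximation threshold

## 1. INTRODUCTION

A search engine that receives the query **Mercury** does not know whether the user means the planet, the element or the singer. Nor does it know how far down the list the user will read. One ordering must serve all intents and all cutoffs.

Agrawal et al. [2] model this task by giving each document a probability of satisfying each intent. Their greedy algorithm, IA-SELECT, is optimal when every document has one category. In general, each prefix of its ordering is a $(1-1/e)$-approximation. This factor cannot be improved on all instances [12], but the hard instances use documents that satisfy a user with certainty. In practice, even a good page about the planet will disappoint some readers who asked about the planet.

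We therefore suppose that all satisfaction probabilities are at most $v$. They are otherwise arbitrary, and a document may have any number of categories. Our main result, Theorem 1, replaces $1-1/e$ by $(1-e^{-v})/v-\varepsilon$ for $v\ge0.68$, still using one ordering for all cutoffs. In this range, not knowing the cutoff costs nothing in the approximation ratio. It follows that $1-1/e$ can be beaten at all cutoffs for every fixed $v<1$.

Agrawal et al. also propose, as future work, minimizing the expected rank of the first useful result. Theorem 2 gives the exact approximation threshold of this problem for every $v$, and does the same for other powers of the rank.

Our guarantees hold in expectation. The running times are polynomial for fixed $\varepsilon$, with exponents that grow rapidly in $1/\varepsilon$. For $v<0.68$, we do not determine the best ratio of a single ordering.

## 2. RELATED WORK

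The analysis of IA-SELECT rests on the theorem of Nemhauser, Wolsey and Fisher [16]. Conforti and Cornuéjols [9] sharpen that theorem for functions of bounded curvature. A bound on the qualities does not bound the curvature away from 1, since many weak documents can make another one redundant.

Barman, Fawzi and Fermé [5], extending Dudycz et al. [10], obtain the ratio $(1-e^{-v})/v$ with matching hardness when $k$ is known and all nonzero qualities equal $v$. The constant and its hardness are thus theirs. Our contribution is to attain it at all cutoffs with one ordering, for unequal qualities.

Bienkowski et al. [6] prove that every monotone submodular function has an ordering whose prefixes are all within a factor of about $1.373$ of optimal. Their algorithm does not run in polynomial time. We use their theorem for a constant number of top positions.

For $v=1$, minimizing the expected rank generalizes min-sum set cover, whose threshold is 4 by Feige, Lovász and Tetali [13]. Bansal et al. [3] obtain the threshold $(p+1)^{p+1}$ for its $p$-th moment, $p\ge1$. Theorem 2 extends both formulas to all $v$. Approximation schemes for logarithmic discounts appear in [4, 1]. Chapelle et al. [8] study the reciprocal-rank metric ERR-IA. Liu, Chen and Yan [15] solve it exactly for single-category documents, and give LP certificates for a related metric under overlap.

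We borrow several techniques: concave closures [7], optimizing the concave value of a Poisson rounding [11], rounding a transformed fractional ordering by independent thresholds [3], enumerating the top positions [4, 1], and random shifting [14]. Hardness proofs that combine reweighted copies of a coverage instance appear in [13, 17]. The main new steps are the mixing inequality of Lemma 4 and the schedules built from it.

## 3. DIVERSIFICATION AT EVERY CUTOFF

We first state the problem and the limits on solving it, and then give the algorithm. Proofs are in the Appendix.

### 3.1 Preliminaries

Fix a query and a set $D$ of $n$ documents. A user has category $c$ with probability $w_c$. Given $c$, each document $d$ is useful independently with probability $V(d,c)$, its *quality*. A set $S$ contains a useful document with probability

$$P(S)=\sum_c w_cP_c(S),\qquad P_c(S)=1-\prod_{d\in S}(1-V(d,c)).$$

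We assume $P(D)>0$. Scaling the weights does not affect ratios, so our constructions do not normalize them.

An instance is *$v$-bounded* if all its qualities are at most $v$. Here $v\in(0,1]$ is a fixed rational. Write $x_+=\max\{x,0\}$, $\ln_+x=\ln\max\{x,1\}$, and

$$G(\tau)=\min\Big\{1,\frac{1-e^{-v\tau}}v\Big\},\qquad \gamma(v)=G(1)=\frac{1-e^{-v}}v .$$

The function $G$ is concave and nondecreasing on $[0,\infty)$. We compute logarithms and optima of concave programs to polynomially many bits, and absorb the errors into $\varepsilon$.

### 3.2 Problem Formulation

The problem DIVERSIFY($k$) of [2] asks for a set attaining $\mathrm{OPT}_k=\max_{|S|=k}P(S)$. Let $\sigma[k]$ be the set of the first $k$ documents in an ordering $\sigma$. A random ordering has *ratio $\rho$ at every cutoff* if

$$\mathbb E\,P(\sigma[k])\ge\rho\,\mathrm{OPT}_k\qquad(k=1,\dots,n).$$

IA-SELECT repeatedly appends a document of largest marginal gain, with arbitrary tie-breaking. It has ratio $1-1/e=\gamma(1)$ at every cutoff.

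### 3.3 Complexity

The first limit is known, and holds even for a single cutoff.

**LEMMA 1** ([5]; [12] for $v=1$). *For every $\varepsilon>0$, it is NP-hard to approximate DIVERSIFY($k$) within $\gamma(v)+\varepsilon$ on $v$-bounded instances, where $k$ is part of the input.*

A sharper analysis of IA-SELECT cannot reach this limit.

**LEMMA 2.** *For each $v<1$ there is $\rho<\gamma(v)$ such that, for all large $k$, some run of IA-SELECT on a $v$-bounded instance has $P(\sigma[k])\le\rho\,\mathrm{OPT}_k$.*

For very small $v$, no algorithm can reach it at all cutoffs. Some lower bound on $v$ is therefore necessary in our main theorem.

**LEMMA 3.** *For every $v$, some $v$-bounded instance has no random ordering with ratio $0.9995$ at every cutoff. This is less than $\gamma(v)$ when $v<0.001$.*

### 3.4 Concavity

We use two concave functions. The first is optimistic. For $x\in[0,1]^D$, let

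$$L(x)=\sum_cw_c\max\big\{\mathbb E\,P_c(A):\ \Pr[d\in A]=x_d\text{ for all }d\big\},$$

where each category chooses its own distribution for the random set $A$. On the indicator vector of a set $S$, the function $L$ equals $P(S)$.

The second is pessimistic. For $y\in[0,\infty)^D$, let

$$F(y)=\sum_cw_c\Big(1-\prod_d\max\{e^{-V(d,c)y_d},\,1-V(d,c)\}\Big).$$

Each factor is log-convex in $y$, so $F$ is concave. Selecting each $d$ independently with probability $\min\{1,y_d\}$ gives expected value at least $F(y)$.

The next lemma bounds the value of a superposition of solutions. They need not be nested, which matters because optimal sets for different cutoffs may be unrelated.

**LEMMA 4 (MIXING).** *On a $v$-bounded instance, for any $x^1,\dots,x^n\in[0,1]^D$ and $\tau_1\ge\dots\ge\tau_n\ge\tau_{n+1}=0$,*

$$F\Big(\sum_j(\tau_j-\tau_{j+1})x^j\Big)\ \ge\ \sum_j\big(G(\tau_j)-G(\tau_{j+1})\big)L(x^j).$$

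The function $L$ becomes tractable after a small perturbation.

**LEMMA 5.** *Given a positive integer $m$, we can lower the qualities so that no $P(S)$ falls by more than $\mathrm{OPT}_1/m$, and so that maximizing $L(x)$ subject to $\sum_dx_d\le j$ becomes a linear program. The time needed and the size of the program are polynomial in the input size and $m$.*

### 3.5 An Algorithm for All Cutoffs

A *schedule* is a sequence of vectors $0\le y(1)\le\dots\le y(n-1)$ with $\sum_dy_d(t)\le t$. A *head* is a list $H$ of distinct documents.

The procedure ROUND($H,y$) draws independent uniform thresholds $\xi_d\in(0,1]$. Document $d$ *arrives* at the first time $t$ with $y_d(t)\ge\xi_d$, or at time $n$ if there is no such $t$. The output is $H$, followed by the other documents in order of arrival, with ties broken by index.

**Algorithm 1: IA-MIX**

*Input:* a $v$-bounded instance and an integer $m\ge6$.

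1. Perturb the qualities as in Lemma 5.
2. For $j=1,\dots,n$, let $x^j$ maximize $L(x)$ subject to $\sum_dx_d\le j$. Put $B_j=L(x^j)$, $B_0=0$ and $b_j=B_j-B_{j-1}$.
3. For $t=1,\dots,n-1$, find $\lambda>0$ such that the numbers $\tau_j=\frac1v\ln_+(b_j/\lambda)$ sum to $t$. With $\tau_{n+1}=0$, put $y(t)=\sum_j(\tau_j-\tau_{j+1})x^j$.
4. Draw $i$ uniformly from $\{1,\dots,m\}$ and put $\ell=\min\{n,m^{i+1}\}$.
5. By exhaustive search, find a head $H$ of length $\ell$ maximizing $\min_{k\le\ell}P(H[k])/\mathrm{OPT}_k$.
6. Return ROUND($H,y$).

As $t$ grows, Step 3 adds $x^1$ until its coefficient is $\frac1v\ln(b_1/b_2)$, then adds $x^2$ until its coefficient is $\frac1v\ln(b_2/b_3)$, and so on.

### 3.6 Analysis of IA-MIX

**LEMMA 6.** *Step 3 produces a schedule. If $v\ge0.68$, then $F(y(t))\ge\gamma(v)B_t$ for all $t<n$.*

To analyze the rounding, let $X$ be the set of documents useful to a random user. Let $T$ be the earliest arrival time in $X$, and let $R$ be the rank of the first useful document in the output. Both are infinite if $X$ is empty.

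**LEMMA 7.** *For every schedule and every $t<n$, $\Pr[T\le t]\ge F(y(t))$. Conditional on a nonempty $X$ and on $T$, we have $R\le|H|+1+N$, where $N$ is a sum of independent Bernoulli variables with $\mathbb EN\le T$.*

Thus rounding loses little at large cutoffs. The head serves the small cutoffs, and its random length makes any given cutoff unlikely to fall in between.

**THEOREM 1.** *Fix $v\in[0.68,1]$ and $\varepsilon\in(0,1)$. On $v$-bounded instances, IA-MIX with $m=\lceil6/\varepsilon\rceil$ runs in polynomial time and satisfies*

$$\mathbb E\,P(\sigma[k])\ \ge\ \Big(\frac{1-e^{-v}}v-\varepsilon\Big)\mathrm{OPT}_k\qquad(k=1,\dots,n).$$

By Lemma 1, the constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. An instance with a smaller bound is also $0.68$-bounded, and $\gamma(0.68)>0.7255$. This gives:

**COROLLARY 1.** *For every fixed $v<1$, a random ordering with a constant ratio above $1-1/e$ at every cutoff can be computed in polynomial time on $v$-bounded instances. For $v\le0.68$, the ratio is at least $0.725$.*

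### 3.7 An Illustration

Take two equally likely categories, $v=0.8$, and three documents with qualities $(0.5,0.5)$, $(0.8,0)$ and $(0,0.8)$. Then $x^1=(1,0,0)$ and $x^2=(0,1,1)$ have disjoint supports, and $(B_1,B_2,B_3)=(0.5,0.8,0.9)$.

The schedule stops adding $x^1$ at coefficient $\ln(5/3)/0.8\approx0.64$. Hence $y(1)\approx(0.64,0.18,0.18)$ and $y(2)\approx(0.64,0.68,0.68)$. Their values under $F$ are about $0.37$ and $0.58$, against the bounds $0.34$ and $0.55$ of Lemma 6. On an instance this small, Step 5 would of course order all the documents.

## 4. RANK-BASED METRICS

Let $\Delta_j(\sigma)=P(\sigma[j])-P(\sigma[j-1])$ be the probability that the first useful document has rank $j$. Define

$$\mathrm{RANK}_p(\sigma)=\sum_jj^p\,\Delta_j(\sigma).$$

For $p>0$ this is a cost to be minimized. In particular, $\mathrm{RANK}_1/P(D)$ is the expected rank of the first useful result, given that one exists. For $p<0$ it is to be maximized, being the success probability of a user who reads as far as rank $j$ with probability $j^p$.

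**THEOREM 2.** *Fix rationals $v\in(0,1]$ and $p>-1$ with $p\ne0$, and let*

$$\rho_p(v)=\left(\frac{(p+1)\big(1-(1-v)^{1/(p+1)}\big)}{v}\right)^{p+1}.$$

*For every fixed $\varepsilon>0$, the following hold on $v$-bounded instances.*

*(a) A randomized polynomial-time algorithm for $\mathrm{RANK}_p$ has expected ratio at most $\rho_p(v)+\varepsilon$ if $p>0$, and at least $\rho_p(v)-\varepsilon$ if $p<0$.*

*(b) It is NP-hard to achieve a ratio better than $\rho_p(v)$ by $\varepsilon$.*

**COROLLARY 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold for the expected rank on $v$-bounded instances is $4/(1+\sqrt{1-v})^2$.*

The metric $\mathrm{RANK}_{-1}$ is ERR-IA without a cutoff. Here the proof of Theorem 2(a) gives a result that needs no bound on the qualities.

**COROLLARY 3.** *Maximizing $\mathrm{RANK}_{-1}$ has a randomized polynomial-time approximation scheme on all instances.*

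**Table 1: Approximation thresholds (rounded)**

| $v$ | One ordering, every cutoff | Expected rank |
|---|---|---|
| 1 | 0.632 | 4 |
| 0.875 | 0.666 | 2.183 |
| 0.75 | 0.704 | 1.778 |
| 0.68 | 0.726 | 1.632 |
| 0.5 | between 0.725 and 0.787 | 1.373 |

## 5. CONCLUSIONS

When qualities are bounded away from 1, a single efficiently computed random ordering beats $1-1/e$ at every cutoff. For $v\ge0.68$, it matches the best ratio available to an algorithm that knows the cutoff. The same mixing inequality leads to the exact threshold for the expected rank.

Two questions remain. One is the smallest $v$ for which Theorem 1 holds, which is positive by Lemma 3. The other is whether a deterministic algorithm, ideally as simple as IA-SELECT, has the same guarantee.

## APPENDIX

## A. PROOFS FOR SECTION 3

**Proof of Lemma 2.** Choose $s$ with $1-e^{-s}>v$; then $s>v$. As $\kappa\to\infty$, the quantity

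$$E=1-e^{-\kappa}-\frac{\kappa-s}{\kappa-v}(e^{-v}-e^{-\kappa})$$

tends to $1-e^{-v}=v\gamma(v)$. So we can fix $\kappa>s$ with $E<\gamma(v)(1-e^{-s})$. Fix $\delta>0$ so small that $C=\delta(\kappa-s)/(\kappa-v)$ satisfies $C\kappa^2\le v^2$.

For $k>\kappa/v$, put $\alpha=1-v/k$, $\beta=1-\kappa/k$, and $r_t=(1+C)\alpha^t-C\beta^t$. For $1\le t\le k$, let

$$\mu_t=\frac{r_{t-1}-r_t}{v}=\frac{(1+C)v\alpha^{t-1}-C\kappa\beta^{t-1}}{kv}.$$

These numbers are positive and decreasing, because $0<\beta<\alpha$ and $C\kappa^2\le v^2$. Since $r_k\ge\alpha^k\ge1-v$, the number $\mu_{k+1}=1-\sum_{t\le k}\mu_t$ is nonnegative.

Create categories $(i,t)$ of weight $\mu_t/k$ for $i\le k$ and $t\le k+1$, and a category $*$ of weight $\delta$. There are $2k$ documents:

- For $i\le k$, document $o_i$ has quality $v$ on all $(i,\cdot)$ and $s/k$ on $*$.
- For $t\le k$, document $d_t$ has quality $v$ on all $(\cdot,t)$ and $\kappa/k$ on $*$.

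All other qualities are zero. Suppose $d_1,\dots,d_{t-1}$ have been selected. The best remaining document of the second kind is $d_t$, with gain $v\mu_t+\delta\kappa\beta^{t-1}/k$. Each $o_i$ has gain $(vr_{t-1}+\delta s\beta^{t-1})/k$. These gains are equal by the definition of $C$.

Thus IA-SELECT may select $d_1,\dots,d_k$. Their value $1-r_k+\delta(1-\beta^k)$ tends to $v\gamma(v)+\delta E$ as $k\to\infty$. The documents $o_i$ together have value at least $v+\delta(1-e^{-s})$. The ratio of these two quantities is below $\gamma(v)$. ∎

**Proof of Lemma 3.** Take two equally likely categories and a large multiple $h$ of 8. Create $2h$ documents with qualities $(8/h,0)$ and $2h$ with qualities $(2/h,1/h)$. A set of $th$ documents, $ah$ of them of the first kind, has value $f_t(a)+O(1/h)$, where

$$f_t(a)=1-\tfrac12\big(e^{-2t-6a}+e^{a-t}\big).$$

This is concave in $a$, with $f'_{1/8}(1/8)>0.01$ and $f'_2(0)<-0.01$.

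Suppose the top $h/8$ positions hold $ah$ documents of the first kind. Up to $O(1/h)$, the ordering falls short of the optimum by at least $0.01(1/8-a)$ at cutoff $h/8$, and by at least $0.01a$ at cutoff $2h$. One of the two expected shortfalls is therefore at least $1/1600-O(1/h)>0.0005$. The claims follow from $\mathrm{OPT}_k\le1$ and $\gamma(v)\ge1-v/2$. ∎

**Proof of Lemma 4.** It suffices to treat one category $c$ of weight 1. Write $V_d=V(d,c)$, $\nu_j=\tau_j-\tau_{j+1}$, $g_j=G(\tau_j)-G(\tau_{j+1})$ and $y=\sum_j\nu_jx^j$. Let $A_j$ be a random set attaining $L(x^j)$.

Let $C=\{d:e^{-V_dy_d}\le1-V_d\}$ and $z=\sum_{d\notin C}V_dy_d$. Then

$$F(y)=P_c(C)+(1-P_c(C))(1-e^{-z}),$$
$$P_c(A_j)\le P_c(C)+(1-P_c(C))\,P_c(A_j\setminus C).$$

Since $g_j\ge0$ and $\sum_jg_j\le1$, it is enough to prove

$$1-e^{-z}\ge\sum_jg_j\,\mathbb E\,P_c(A_j\setminus C).\tag{1}$$

Consider numbers in $[0,v]$ with a fixed sum $s$. Moving two of them apart cannot increase the product of their complements. That product is therefore smallest when at most one number lies strictly between $0$ and $v$. So a set whose qualities sum to $s$ has value at most

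$$\sum_{i\ge0}v(1-v)^i\min\{1,(s/v-i)_+\},$$

where $0^0=1$. Let $s_j=\sum_{d\in A_j\setminus C}V_d$ and $\theta_{ij}=\mathbb E\min\{1,(s_j/v-i)_+\}$. Then

$$\mathbb E\,P_c(A_j\setminus C)\le\sum_iv(1-v)^i\theta_{ij}.\tag{2}$$

Put $N_i=\sum_j\nu_j\theta_{ij}$. Since $A_j$ has marginals $x^j$, we have $z=\sum_j\nu_j\mathbb Es_j=v\sum_iN_i$.

The step function equal to $\theta_{ij}$ on $(\tau_{j+1},\tau_j]$ takes values in $[0,1]$ and has integral $N_i$. Since $G'$ is nonincreasing, its integral against $G'$ is at most $\int_0^{N_i}G'$. That is,

$$\sum_jg_j\theta_{ij}\le G(N_i).\tag{3}$$

Finally, $e^{-vN_i}\le1-vG(N_i)$ and $G\le1$ give

$$1-e^{-z}\ge1-\prod_i(1-vG(N_i))=\sum_ivG(N_i)\prod_{i'<i}(1-vG(N_{i'}))\ge\sum_iv(1-v)^iG(N_i).$$

Together with (2) and (3), this proves (1). ∎

**Proof of Lemma 5.** Let $M=mn^2$, $V_c=\max_dV(d,c)$ and $\delta_c=V_c/M$, discarding categories with $V_c=0$. Let $e_{dc}$ be the least nonnegative integer with

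$$1-(1-\delta_c)^{e_{dc}}\ge V(d,c)-\delta_c,$$

and take the left side as the new quality. Raising the exponent by one adds at most $\delta_c$, so the new quality is at most the old one. Also $e_{dc}\le M^2$, because

$$1-(1-\delta_c)^{M^2}\ge\frac{MV_c}{1+MV_c}\ge V_c-\delta_c .$$

Each $P(S)$ falls by at most $n\sum_cw_c\delta_c$. This is at most $\mathrm{OPT}_1/m$, since $\sum_cw_cV_c\le\sum_dP(\{d\})\le n\,\mathrm{OPT}_1$.

Now $P_c(A)$ depends only on the integer $\sum_{d\in A}e_{dc}\le nM^2$. Number the documents $1,\dots,n$. For each $c$, form the layered graph in which node $(d-1,s)$ has a "skip" arc to $(d,s)$ and a "take" arc to $(d,s+e_{dc})$. Paths from $(0,0)$ to the last layer correspond to sets.

Every distribution on sets gives a unit flow, and every unit flow decomposes into such a distribution. The marginals and $\mathbb EP_c(A)$ are linear in the flow. The program consists of one flow per category, all with the same marginals $x$. ∎

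**Proof of Lemma 6.** Since $L$ is concave, $B_j$ is concave and nondecreasing in $j$. Thus $b_1\ge\dots\ge b_n\ge b_{n+1}:=0$, and $b_1\ge\mathrm{OPT}_1>0$. As $\lambda$ falls from $b_1$ to $0$, the sum $\sum_j\tau_j$ grows continuously from $0$ to $\infty$. So $\lambda$ exists and decreases with $t$.

The coefficient $\tau_j-\tau_{j+1}$ is the integral of $1/(v\mu)$ over $\mu\in[b_{j+1},b_j]\cap[\lambda,\infty)$, so it is nondecreasing in $t$. Also $\sum_dy_d(t)\le\sum_jj(\tau_j-\tau_{j+1})=t$. Hence $y$ is a schedule.

Write $\gamma=\gamma(v)$. We claim that for $r\ge0$ and $\tau=\frac1v\ln_+r$,

$$rG(\tau)-\tau\ge(\gamma r-1)_+.\tag{4}$$

If $(1-v)r\le1$, then $\tau$ maximizes the concave function $x\mapsto rG(x)-x$ on $[0,\infty)$. Comparing with $x=0$ and $x=1$ gives (4).

Otherwise $G(\tau)=1$, and we need both $\tau\le r$ and $\tau\le1+(1-\gamma)r$. The first follows from $\ln r\le r/e$ and $v\ge1/e$. For the second, the tangent to the logarithm at $e^{1+v}$ gives $\ln r\le v+re^{-1-v}$. So it suffices that $e^{-1-v}\le v(1-\gamma)$, or equivalently

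$$(1-v)e^v\le1-1/e.$$

The left side decreases in $v$ and is below $0.6317$ at $v=0.68$. The right side exceeds $0.6321$. This proves (4).

By Lemma 4, summation by parts, and (4) with $r=b_j/\lambda$,

$$F(y(t))\ge\sum_jb_jG(\tau_j)\ge\lambda\sum_j\tau_j+\sum_{j\le t}(\gamma b_j-\lambda)=\gamma B_t.\qquad∎$$

**Proof of Lemma 7.** Given the category $c$,

$$\Pr[T>t\mid c]=\prod_d\big(1-V(d,c)\min\{1,y_d(t)\}\big).$$

Each factor is at most the corresponding factor in $F$, which proves the first claim.

Let $N$ count the documents outside $X$ that arrive by time $T$. Every document preceding the first useful one is in $H$ or is counted by $N$. Given $X$, the time $T$ depends only on thresholds of documents in $X$. Conditioning on $T$ therefore leaves the other thresholds independent and uniform. The conditional mean of $N$ is at most $\sum_dy_d(T)\le T$ if $T<n$, and at most $n$ if $T=n$. ∎

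**Proof of Theorem 1.** We use the main theorem of [6]: every nonnegative monotone submodular function has an ordering whose prefix of each length $k$ has value at least $\mathrm{OPT}_k/\rho$, for a constant $\rho\approx1.373$. We need only that $1/\rho>0.727$, which exceeds $\gamma(v)$ for $v\ge0.68$.

The head has constant length, so the running time is polynomial. Put $\eta=1/m$, fix $k$, and work in the perturbed instance. There is at most one $i$ with $m^{i+1}<k<m^{i+2}$. With probability at least $1-\eta$, therefore, one of the following cases holds.

*Case $k\le m^{i+1}$.* The cited theorem and Step 5 give $P(\sigma[k])\ge\gamma(v)\mathrm{OPT}_k$.

*Case $k\ge m^{i+2}$.* Here $\ell\le\eta k$ and $k\ge m^3$. Let $t=\lfloor(1-2\eta)k\rfloor\ge(1-3\eta)k$. Condition on $X$ and on a value $T\le t$. By Lemma 7, $R>k$ implies $N\ge k-\ell\ge t+\eta k$. The mean and variance of $N$ are at most $t$, so Chebyshev's inequality bounds the probability of this event by $k/(\eta k)^2\le\eta$. Hence

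$$\mathbb E[P(\sigma[k])\mid i]\ge(1-\eta)F(y(t))\ge(1-\eta)\gamma(v)B_t\ge(1-\eta)(1-3\eta)\gamma(v)\mathrm{OPT}_k .$$

The last step uses $B_t\ge(t/k)B_k$ and $B_k\ge\mathrm{OPT}_k$.

The choice of $i$ and the perturbation each cost a further factor of at most $1-\eta$. Restoring the original qualities can only increase the value of the output. The ratio is thus at least $(1-6\eta)\gamma(v)>\gamma(v)-\varepsilon$. ∎

## B. PROOFS FOR SECTION 4

Put $a=p+1$, $u=1-v$, $\theta=1-u^{1/a}$ and $z=a\theta/v$, so that $\rho_p(v)=z^a$. Write $x\preceq x'$ when $x$ is at least as good as $x'$. This means $x\le x'$ for $p>0$, and $x\ge x'$ for $p<0$. Bernoulli's inequality gives $1\preceq\rho_p(v)$.

**Proof of Theorem 2(a).** Assume $\varepsilon<1$. Let $\pi$ be an optimal ordering, and write $\Delta_j=\Delta_j(\pi)$.

*A random delay.* Define $Z\ge z$ by $\Pr[Z\le x]=G(\frac av\ln_+(x/z))$. Its density is $\frac avz^ax^{-a-1}$ on $[z,zu^{-1/a}]$, where the upper endpoint is infinite if $u=0$. Therefore

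$$\mathbb EZ^p=\frac avz^a\int_z^{zu^{-1/a}}x^{-2}\,dx=\frac{a\theta}vz^{a-1}=\rho_p(v).$$

Define

$$\tau_j(t)=\frac av\Big(\ln_+\frac t{zj}-\ln_+\frac{tu^{1/a}}{zj}\Big).$$

This is $\frac av\ln_+\frac t{zj}$, truncated at the point where $G$ reaches 1. It is nondecreasing in $t$ and nonincreasing in $j$, and $G(\tau_j(t))=\Pr[Zj\le t]$. Since $\int_0^\infty\ln_+(x/s)\,ds=x$, we have $\sum_j\tau_j(t)\le a\theta t/(vz)=t$. Thus $y^*_{\pi_j}(t)=\tau_j(t)$ defines a schedule.

*The algorithm for a given head.* Let $H$ consist of the first $\ell\ge1$ documents of $\pi$. Form the residual instance by multiplying each $w_c$ by $1-P_c(H)$ and setting the qualities in $H$ to zero. Call its pessimistic function $F_H$. Lemma 4, applied in this instance to the prefixes of $\pi$, gives

$$F_H(y^*(t))\ge\sum_{j>\ell}\Delta_j\Pr[Zj\le t].\tag{5}$$

There is a constant $M=M(p,\varepsilon)\ge1$ such that, for any schedule and nonempty $X$,

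$$\mathbb E[R^p\mid X,T]\preceq\phi(T),\qquad\phi(t)=(\ell+M+(1+\varepsilon)t)^p.$$

For $p\le1$, this follows from Lemma 7 and Jensen's inequality. For $p>1$, integrating Bernstein's tail bound gives $\|N\|_p\le T+O_p(\sqrt T)$, and we apply Minkowski's inequality.

The algorithm maximizes the concave function $\sum_{t<n}|\phi(t+1)-\phi(t)|\,F_H(y(t))$ over the polytope of schedules, and calls ROUND($H,y$).

Let $\mathcal E$ be the event that $X$ is nonempty and misses $H$. It has probability $\sum_{j>\ell}\Delta_j$. Summation by parts gives

$$\mathbb E[\phi(T);\mathcal E]=\phi(n)\Pr[\mathcal E]-\sum_{t<n}(\phi(t+1)-\phi(t))\Pr[T\le t,\ \mathcal E].$$

Lemma 7 for the residual instance gives $\Pr[T\le t,\ \mathcal E]\ge F_H(y(t))$. Comparing $y$ with $y^*$ and using (5), we get

$$\mathbb E[\phi(T);\mathcal E]\preceq\sum_{j>\ell}\Delta_j\,\mathbb E\phi(\min\{n,\lceil Zj\rceil\})\preceq\sum_{j>\ell}\Delta_j\,\mathbb E\phi(Zj+1).$$

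Put $C=1+(M+3)/z$. Since $Z\ge z$, the base of the power $\phi(Zj+1)$ is at most $(1+\varepsilon+C\ell/j)Zj$. Hence

$$\mathbb E\,\mathrm{RANK}_p(\sigma)\preceq\sum_{j\le\ell}j^p\Delta_j+\rho_p(v)\sum_{j>\ell}j^p\Delta_j\,(1+\varepsilon+C\ell/j)^p.\tag{6}$$

*Choosing the head.* Let $Q=\lceil C/\varepsilon\rceil$ and $I=\lceil(2+C)^{|p|}/\varepsilon\rceil$. If $n\le Q^I$, use exhaustive search. Otherwise, try all heads of lengths $1,Q,\dots,Q^{I-1}$ and return the best ordering found.

For one of these lengths $\ell$, the ranks in $(\ell,Q\ell]$ carry at most a $1/I$ fraction of $\mathrm{RANK}_p(\pi)$. On these ranks, the last factor in (6) lies in $[0,(2+C)^{|p|}]$. For $j>Q\ell$, it lies between $1$ and $(1+2\varepsilon)^p$. Since $1\preceq\rho_p(v)$, the expected ratio is at most $O_{p,v}(\varepsilon)$ worse than $\rho_p(v)$. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Corollary 3.** Repeat the preceding proof with $p=-1$ and $v=1$, but define $Z$ and $y^*$ using $a=z=\varepsilon$ and $\theta=1$. The same calculation shows that $y^*$ is a schedule. Now

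$$\mathbb EZ^{-1}=\int_z^\infty az^ax^{-a-2}\,dx=\frac1{1+\varepsilon}.$$

So (6) and the choice of head go through with $1/(1+\varepsilon)$ in place of $\rho_p(v)$. ∎

**Proof of Theorem 2(b).** We use Feige's theorem [12] in the form given in [13]. The input is a family of $s$ sets covering a universe, each containing a $1/h$ fraction of it. For all constants $c_0,\eta>0$, it is NP-hard to distinguish the following cases.

- YES: some $h$ sets partition the universe.
- NO: for every $x\le c_0h$, any $x$ sets cover at most a fraction $1-(1-1/h)^x+\eta$.

Take $c_0\ge\ln(1/\eta)$, so that the NO bound holds for all $x$. We may assume that $h$ exceeds any given constant, since otherwise exhaustive search decides the instance. Note that $s\ge h$.

*Blocks.* A block of weight $\omega$ has one category per element, and these share the weight equally. For each set it has $s$ identical documents, with quality $v$ on that set's elements and zero elsewhere.

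The value of $x$ documents in a block is $\omega$ times the expected fraction covered when each is kept independently with probability $v$. In the NO case, for large $h$, this is at most

$$\omega\big(1-(1-v/h)^x+\eta\big)\le\omega\big(1-e^{-vx/h}+2\eta\big).\tag{7}$$

Our instance has $m$ disjoint blocks, of weights $i^{-a}/v$ for $i=1,\dots,m$. Let $W$ be their total weight. We first fix $m$ large, and then take $\eta$ small and $h$ large.

*The YES case.* For $0\le j<s$, let round $(i,j)$ list the $(j+1)$-st copy of the partition in block $i$. It occupies $h$ positions and satisfies new mass $\mu_{ij}=i^{-a}u^j$. List the rounds of positive mass in nonincreasing order of mass, and then the other documents.

The number of rounds of mass at least $\mu$ is at most $\sum_{j\ge0}(u^j/\mu)^{1/a}=\mu^{-1/a}/\theta$. So round $(i,j)$ ends by rank $h\mu_{ij}^{-1/a}/\theta$. The mass left after all rounds is $Wu^s$, and there are $ms^2$ documents, so its contribution vanishes as $h\to\infty$. Since $1-p/a=1/a$, this ordering has

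$$h^{-p}\,\mathrm{RANK}_p\preceq\theta^{-p}\sum_{i,j}\mu_{ij}^{1/a}+o(1)=\theta^{-a}\sum_{i\le m}\frac1i+o(1).\tag{8}$$

*The NO case.* For any ordering $\sigma$, let $\Phi(t)=P(\sigma[\min\{n,\lfloor ht\rfloor\}])$. By (7), $\Phi\le\Phi^*+2\eta W$, where

$$\Phi^*(t)=\max\Big\{\sum_i\frac{i^{-a}}v(1-e^{-v\tau_i}):\ \tau_i\ge0,\ \sum_i\tau_i=t\Big\}.$$

For $p>0$ and large $h$, we have $P(D)\ge(1-\eta)W$, and so

$$h^{-p}\,\mathrm{RANK}_p=\int_0^\infty pt^{p-1}(P(D)-\Phi)\,dt\ge\int_0^\infty pt^{p-1}(W-\Phi^*-3\eta W)_+\,dt.$$

For $p<0$, we use that each document has value at most $1/h$:

$$h^{-p}\,\mathrm{RANK}_p=\int_0^\infty|p|t^{p-1}\Phi\,dt\le\int_0^\infty|p|t^{p-1}\min\{t,W,\Phi^*+2\eta W\}\,dt.$$

As $\eta\to0$, both bounds tend to $J=\int_0^\infty t^p\,d\Phi^*(t)$. The first limit is by monotone convergence. The second is by dominated convergence, using $p>-1$ and $\Phi^*\le\min\{t,W\}$.

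The optimum defining $\Phi^*$ equalizes the marginal gains of the blocks in use. So the slope of $\Phi^*$ falls to $\lambda\in(0,1)$ at time $t(\lambda)=\frac1v\sum_i\ln_+(i^{-a}/\lambda)$. By Fubini's theorem and the substitution $\lambda=x^{-a}$,

$$J=\frac1a\int_0^1t(\lambda)^a\,d\lambda=\Big(\frac av\Big)^a\int_1^\infty\Big(\frac{S(x)}x\Big)^a\frac{dx}x,\qquad S(x)=\sum_{i\le m}\ln_+\frac xi .$$

For $x\le m$, Stirling's formula gives $S(x)=x-O(\ln 2x)$. For $x>m$, we have $S(x)\le m(1+\ln(x/m))$, so this range contributes $O_a(1)$ to the integral. Hence $J=(1+o(1))(a/v)^a\ln m$ as $m\to\infty$.

The ratio of $J$ to the bound in (8) therefore tends to $(a\theta/v)^a=\rho_p(v)$. For suitable constants $m$ and $\eta$, an algorithm that beat $\rho_p(v)$ by $\varepsilon$ would distinguish YES from NO. ∎
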